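# Inventory Balancing with Selective Learning: Competing with Every Sub-Catalog under Independent Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform allocates $n$ resources with limited inventories to an adversarial sequence of at most $T$ customers. Each resource has $K$ unknown sale probabilities. Cheung, Ma, Simchi-Levi and Wang showed how to earn a $1-1/e$ fraction of the optimum, less a learning loss of about $\sqrt{nK\cdot\mathsf{OPT}}$. That bound is empty when the catalog is too large to explore.

We show that the catalog size need only enter logarithmically, if the resources are drawn independently from known priors and the benchmark is charged for the resources it uses. For online matching, one algorithm earns in expectation
$$\left(1-\tfrac1e\right)\mathsf{OPT}(S)-\tilde O\left(\sqrt{|S|K\cdot\mathsf{OPT}(S)}+|S|K\log 2n\right)$$
simultaneously for every fixed set $S$ of resources. Here $\mathsf{OPT}(S)$ is the expected full-information optimum on $S$, and $\tilde O$ hides only powers of $\log T$. Thus the ratio $1-1/e-\epsilon$ costs $\tilde O(K(\log n+1/\epsilon))$ per resource of $S$. This cost is optimal up to a factor $O(\log^2T)$ when $K\ge32$, $\epsilon$ is small, and $n,T$ are large enough.

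With $\log n$ multiplying $1/\epsilon$, we also handle personalized recommendation and a clairvoyant who chooses resources adaptively. For online matching with identically distributed resources, we obtain a square-root loss without knowing the prior.

## 1. Introduction

An advertising exchange or an online marketplace often lists far more products than it can test. Inventories are limited, customer traffic is hard to forecast, and the appeal of a new product is revealed only by offering it. The platform must protect inventory for future customers while deciding which products are worth learning about.

These goals conflict. Inventory protection spreads demand over many resources, because any one of them may be needed later. Learning favors a few resources, because each new one must be explored. With a fixed customer population, the platform could explore a random sample of the catalog. With adversarial arrivals, later customers may be compatible with nothing in that sample.

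Cheung et al. (2018) combined inventory balancing with optimistic learning and obtained, for large inventories,
$$\mathbb E[\mathsf{ALG}]\ge\left(1-\tfrac1e\right)\mathsf{OPT}-\tilde O\left(\sqrt{nK\cdot\mathsf{OPT}}+nK\right).\tag{1}$$
The bound pays for learning all $n$ resources, even when the optimum uses very few. We therefore ask: *can a platform without a demand forecast keep the ratio $1-1/e$ while paying only for the resources that a clairvoyant would have tried?*

### 1.1. Description of Model and Contributions

We study the two applications of Cheung et al.: online matching and personalized recommendation. We add two assumptions. The unknown parameters of the resources are drawn independently of one another and of the arrivals, and an upper bound $T$ on the number of customers is known. The priors need no regularity. Section 2 explains why some distributional assumption is necessary.

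**A guarantee against adaptive clairvoyants.** Our most general benchmark knows all arrivals. It inspects resources one at a time, sees their exact probabilities, and then allocates the inspected resources. When the priors are known, our algorithm earns a $1-1/e-\epsilon$ fraction of this revenue. The additive loss is
$$O\left(K\log^2T\cdot\log 2n\cdot\epsilon^{-1}\log(1/\epsilon)\right)$$
per inspection, plus $O(K\log^2T)$ once (Theorem 1). The guarantee can be informative even when $n$ is much larger than $T$.

**Every sub-catalog at once.** For online matching with known priors, a second rule removes the parameter $\epsilon$ and makes $\log n$ additive (Theorem 2). Up to that term and powers of $\log T$, it matches the bound (1) for every fixed sub-catalog, without being told which sub-catalog suits the arrivals.

**Unknown priors.** For online matching with identically distributed resources, the prior need not be known. Given $s$, the loss against any clairvoyant who makes at most $s$ inspections in expectation is $\tilde O(\sqrt{sKT\log 2n})$ (Theorem 3).

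**Tightness.** For $K\ge32$, small $\epsilon$, and large enough $n$ and $T$, the ratio $1-1/e-\epsilon$ requires a loss of $\Omega(K(\log n+1/\epsilon))$ per benchmark resource (Theorem 4). This matches Theorem 2 up to $O(\log^2T)$.

The upper bounds share one observation. The analysis of inventory balancing has slack on every resource that the benchmark leaves at least half unsold. This slack pays the square-root part of that resource's learning loss, so only a one-time cost of $\tilde O(K)$ remains. The platform can therefore afford to try many resources that turn out not to matter.

### 1.2. Roadmap

Section 2 gives the model and Section 3 the algorithm. Section 4 states the general guarantee. Section 5 contains the results specific to online matching, including the lower bound. The appendices contain the proofs.

### 1.3. Literature Review

**Competitive analysis.** The ratio $1-1/e$ goes back to Karp et al. (1990). We use the potential function of Mehta et al. (2007), which Golrezaei et al. (2014) applied to inventory balancing, and the primal-dual accounting of Buchbinder et al. (2007). Comparing runs with and without one resource is a standard step in analyses of Ranking; see Devanur et al. (2013).

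The closest work is Cheung et al. (2018). On the resources it has activated, our algorithm is a version of their IBOL algorithm. Their relaxed regret, which exchanges a multiplicative loss for a fixed cost per arm, is the starting point of Lemma 2. Their lower bound combines the triangular graph with hidden good arms and states an additive loss of $\Omega(\sqrt{K\cdot\mathsf{OPT}})$. We reuse that construction and obtain a loss for each resource.

**Bandits with many arms.** Berry et al. (1997), Wang et al. (2008), Bayati et al. (2020), and Zhu and Nowak (2020) avoid exploring every arm by sampling. Their arms are always available and have no inventory. Sleeping bandits (Kleinberg et al. 2010) allow adversarial availability, with regret polynomial in the number of arms. Mortal bandits (Chakrabarti et al. 2008) use a prior and a specified model of lifetimes.

**Online selection with opening costs.** Choosing candidates with exponentially increasing probabilities is the idea of Awerbuch et al. (1996). It also underlies online set cover (Alon et al. 2009). Azar and Panigrahi (2012) and Bhaskar and Fleischer (2012) treat opening costs together with capacities. Their data are known on arrival, and their guarantees lose logarithmic factors in the load as well as the cost. Here a resource's value is unknown when it is opened, and the revenue ratio must remain $1-1/e$.

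We know of no earlier guarantee that combines adversarial arrivals, inventories, and a learning loss logarithmic in the number of resources.

## 2. Model Formulation

Write $[n]=\{1,\dots,n\}$ and $\alpha=1-1/e$. Resource $i\in[n]$ has inventory $b_i\in\mathbb N$, unit reward $r_i\in(0,1]$, and $K$ arms. Its unknown *type* is $\theta_i=(q_{i1},\dots,q_{iK})\in[0,1]^K$.

**Dynamics.** There are $T\ge2$ rounds. The context of customer $t$ lists the usable arms $X_{ti}\subseteq[K]$ of each resource. The platform offers one usable arm $(i,k)$ of a resource in stock, or offers nothing. With probability $q_{ik}$, one unit is sold and $r_i$ is earned. Only this outcome is observed. The total revenue is $\mathsf{ALG}$. Shorter sequences are padded with empty contexts.

**Applications.** In *Application 1* (online matching), each $X_{ti}$ is either $[K]$ or empty. The arms are the advertisements of advertiser $i$, and we write $q_i=\max_kq_{ik}$. In *Application 2* (personalized recommendation), there are $K$ customer segments and $X_{ti}$ contains only the segment of customer $t$.

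**Model uncertainty.** An adversary who knows the priors fixes the contexts. The types are then drawn independently from these priors, which may differ across resources. Coordinates within a type may be correlated. The platform knows the priors, except in Section 5.2.

No comparable guarantee holds for arbitrary unknown types. Take $K=1$, $r_i=1$ and $b_i=T$, and make every resource always usable. Let one hidden resource sell with probability 1 and the others with probability 0. That resource alone yields $T$, but every algorithm earns at most $T^2/n$ for some choice of it.

**Allocations.** For given types, an *allocation* is a vector $y\ge0$, supported on usable arms, such that
$$\sum_{i,k}y_{tik}\le1\quad\text{for all }t,\qquad \ell_i:=\sum_{t,k}q_{ik}y_{tik}\le b_i\quad\text{for all }i.$$
We call $\ell_i$ the *load* of $i$ and set $\operatorname{val}(y)=\sum_ir_i\ell_i$.

For $S\subseteq[n]$, let $\mathsf{OPT}(S)$ be the expected maximum value of an allocation supported on $S$. The set $S$ may depend on the entire context sequence. Thus $\mathsf{OPT}([n])$ is the usual LP benchmark, averaged over the prior.

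## 3. Online Allocation Algorithm: IBSA

The algorithm, Inventory Balancing with Selective Activation (IBSA), has two parts. An activation rule gradually enlarges a set of active resources. A balancing rule chooses offers from that set. Throughout,
$$L=\ln(2T^2),\qquad c=K\bigl(3+16L(1+\ln T)\bigr)=O(K\log^2T).$$

**Definition of the balancing rule.** For an arm with $m$ offers and $z$ sales, let
$$u(m,z)=\max\left\{u\in[0,1]:mu-z\le\sqrt{2mLu}+L\right\}.$$
Let $U_{ik}$ be the smallest value this bound has taken so far for arm $(i,k)$. If $N_i$ units of resource $i$ have been sold, its discount is
$$D_i=e^{N_i/b_i-1}-e^{-1}\in[0,\alpha].$$
The *score* of $(i,k)$ is $r_i(\alpha-D_i)U_{ik}$. Among the usable arms of active resources, the platform offers one with the highest positive score. Ties are broken lexicographically. Let $\beta_t$ be the winning score, with $\beta_t=0$ if nothing is offered.

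**Form of the activation rules.** Draw independent uniform variables $\xi_i\in[0,1]$. Resource $i$ is active in round $t$ if $\xi_i\le a_{ti}$. The numbers $a_{ti}$ are nondecreasing in $t$ and are computed from the contexts before round $t$. They do not depend on realized types or sales.

**Definition of the bidding rule.** This activation rule has parameters $\Lambda>0$ and $C\ge1$. Put
$$p_{ti}=\max_{k\in X_{ti}}q_{ik},\qquad v_{ti}=r_ip_{ti},$$
with $p_{ti}=0$ if $X_{ti}$ is empty. The rule maintains a *trial load* $Z_{ti}$ for every possible type of resource $i$, starting from $Z_{1i}=0$. Probabilities and expectations in the rule are over the prior. Round $t$ proceeds as follows.

1. Set $a_{ti}=\min\{1,\ n^{-1}\exp(r_i\mathbb E[Z_{ti}]/C)\}$.
2. Call $i$ *eligible* if $a_{ti}<1$ and $Z_{ti}+1\le b_i/2$.
3. Let $\tau_t$ be the smallest $u\ge0$ such that $\sum_ia_{ti}\Pr(i\text{ is eligible},\ v_{ti}>u)\le\Lambda$.
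4. An eligible resource *bids* if $v_{ti}>\tau_t$. When $\tau_t>0$, it also bids if $v_{ti}=\tau_t$ and $i\le i_t$. Here $i_t\in\{0,\dots,n\}$ is the least index that makes $\sum_ia_{ti}\Pr(i\text{ bids})\ge\Lambda$.
5. Set $Z_{t+1,i}=Z_{ti}+p_{ti}\mathbf 1(i\text{ bids})$.

The index $i_t$ exists because the sum in step 3 exceeds $\Lambda$ for all $u<\tau_t$. For fixed contexts, $a_{ti}$, $\tau_t$ and $i_t$ are deterministic, so whether $i$ bids depends on $\theta_i$ alone.

The bids are hypothetical. They are evaluated for each possible type, and the platform never needs to know which ones occur. For priors listed with finite support, the rule takes polynomially many arithmetic operations.

**Justification of the bidding rule.** Suppose a clairvoyant sends customer $t$ to an eligible resource that is not yet active. If the resource bids, its trial load grows, and this can happen only to a limited extent before it is surely active. If it does not bid, then with probability at least $1-e^{-\Lambda}$ some active bidder is at least as valuable. Bidders use at most half of their inventories, which keeps the cost of learning them small.

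## 4. Analysis of the IBSA Algorithm

**Benchmark.** A *plan* $\pi$ knows the contexts and the priors. It inspects resources one at a time, adaptively and possibly at random. Inspecting $i$ reveals $\theta_i$. The plan then outputs an allocation supported on the inspected set $S$. Let $V(\pi)$ be its expected value and let $s(\pi)=\mathbb E|S|$.

A plan decides whether to inspect $i$ before it sees $\theta_i$. Hence
$$\{i\in S\}\text{ is independent of }\theta_i.\tag{2}$$
For a fixed set $S$, some plan has value $\mathsf{OPT}(S)$ and makes $|S|$ inspections. Plans also capture clairvoyants who must learn from sales.

**Lemma 1.** *Suppose a policy knows the contexts, learns from its sales, offers $s$ distinct resources in expectation, and earns expected revenue $R$. Then some plan has $s(\pi)=s$ and $V(\pi)\ge R-\sqrt{sR}$.*

**Performance guarantee.** The next result covers the whole model of Section 2, including both applications.

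**Theorem 1.** *Let the types be independent with known priors. For $\epsilon\in(0,1/25]$, run IBSA with the bidding rule and*
$$\Lambda=\ln(1+1/\epsilon),\qquad C=12c(\Lambda+2)/\epsilon.$$
*For every context sequence and every plan $\pi$,*
$$\mathbb E[\mathsf{ALG}]\ge(\alpha-5\epsilon)V(\pi)-\phi\,s(\pi)-6c,$$
*where*
$$\phi=3C\ln n+5+\frac c\epsilon=O\left(\frac{K\log^2T\,\log(2n)\,\log(1/\epsilon)}{\epsilon}\right).$$

In Application 1, the rule uses the prior only through the distributions of the numbers $q_i$. Applying Theorem 1 to a point-mass prior therefore gives a worst-case statement.

**Corollary 1.** *In Application 1, suppose each $q_i$ is known, although the arm that attains it is not. Fix any types and contexts. If the LP optimum $\mathsf{OPT}$ is attained using $s$ resources, then the algorithm of Theorem 1 satisfies $\mathbb E[\mathsf{ALG}]\ge(\alpha-5\epsilon)\mathsf{OPT}-\phi s-6c$.*

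**The cost of an active resource.** Let $A$ be the set of resources ever activated, and let $R_i$ be the revenue from resource $i$. For an allocation $y$, define
$$A^+=\{i:\ell_i>b_i/2\},\qquad \operatorname{Miss}(y)=\sum_{t,i,k}\mathbf 1(i\text{ is inactive at }t)\,y_{tik}(\alpha r_iq_{ik}-\beta_t)_+.$$

**Lemma 2.** *Fix the types, the activation times and an allocation $y$. For every $\epsilon\in(0,1]$, with expectations over sales,*
$$\mathbb E[\mathsf{ALG}]\ge(\alpha-2\epsilon)\operatorname{val}(y)-\mathbb E[\operatorname{Miss}(y)]-6c|A|-\frac c\epsilon|A^+|+\frac1{2e}\sum_{i:\ell_i=0}\mathbb E[R_i].$$

Only resources in $A^+$ incur the factor $1/\epsilon$. Every other active resource costs at most $6c$, however often it is offered.

**The number of active resources.** Let $W_t$ be the largest $v_{ti}$ among active bidders, or 0 if there are none. Put $W=\sum_t\mathbb E[W_t]$ and $Z_i=Z_{T+1,i}$.

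**Lemma 3.** *The bidding rule has the following properties.*

1. *$Z_i\le b_i/2$ and $r_i\mathbb E[Z_i]\le C\ln n+1$.*
2. *If $\tau_t>0$, round $t$ has no active bidder with probability at most $e^{-\Lambda}$.*
3. *$\mathbb E|A|\le1+2(\Lambda+2)W/C$.*

Appendix A proves these results.

## 5. Activation Rules for Application 1

### 5.1. Competing with Every Sub-Catalog

The last term of Lemma 2 is a surplus earned on resources that the benchmark does not use. The *revenue rule* spends this surplus on further activations:
$$a_{ti}=\min\left\{1,\ \frac1n+\frac{\mathbb E[R_i(t-1)]}{33c}\right\}.\tag{3}$$
Here $R_i(t)$ is the revenue from $i$ through round $t$. The expectation is over the types, the variables $\xi$, and the sales, for the contexts seen so far. Thus (3) defines $a_{ti}$ recursively. We make no claim about the time needed to evaluate it.

**Theorem 2.** *Consider Application 1 with independent types and known priors. For every context sequence, IBSA with the revenue rule satisfies, simultaneously for all fixed $S\subseteq[n]$ and all $\epsilon\in(0,1]$,*
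$$\mathbb E[\mathsf{ALG}]\ge(\alpha-2\epsilon)\mathsf{OPT}(S)-c|S|\left(\frac1\epsilon+136\lceil\log_2n\rceil+13\right).$$
*Consequently,*
$$\mathbb E[\mathsf{ALG}]\ge\alpha\,\mathsf{OPT}(S)-3\sqrt{c|S|\,\mathsf{OPT}(S)}-c|S|\bigl(136\lceil\log_2n\rceil+13\bigr).$$

The proof, in Appendix B.1, shows that the platform misses expected value $O(c)$ on a resource during each doubling of its activation probability.

### 5.2. Activation without Knowledge of the Prior

**Theorem 3.** *Consider Application 1 with independent types. Suppose $q_1,\dots,q_n$ have a common distribution. For each $s\ge1$ there is an activation rule, which does not depend on the priors, such that for every context sequence and every plan with $s(\pi)\le s$,*
$$\mathbb E[\mathsf{ALG}]\ge\alpha V(\pi)-\tilde O\left(\sqrt{sKT\log 2n}\right).$$

Rewards and inventories may still differ across resources. The rule works with quantiles of $q_i$, whose distribution is always uniform. See Appendix B.2.

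### 5.3. Tightness of the Guarantee

**Theorem 4.** *Let $K\ge32$, $\epsilon\in(0,1/120]$, $n\ge\lceil2/\epsilon\rceil$, and $T\ge K\max\{\log_2n,\epsilon^{-3}\}$. Suppose an online algorithm satisfies*
$$\mathbb E[\mathsf{ALG}]\ge(\alpha-\epsilon)\mathsf{OPT}(S)-\phi|S|$$
*for all $S$, on every instance of Application 1 with these parameters and a known i.i.d. prior. Then*
$$\phi\ge\max\left\{\frac{K\log_2n}{96},\ \frac{K}{10^6\,\epsilon}\right\}.$$

The first term comes from not knowing which resources will remain in demand. The second comes from learning the right resources accurately. In both constructions every $q_i$ is a known constant, so the bound also applies in the setting of Corollary 1. The proof is in Appendix C.

## 6. Conclusion

Under independent priors, a platform can keep the ratio $1-1/e$ against a sub-catalog without exploring the rest of the catalog. For online matching, in the parameter range of Theorem 4, we have determined the loss per benchmark resource up to $O(\log^2T)$.

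Several questions remain. For adaptive plans, and for Application 2, we do not know whether the product $\epsilon^{-1}\log n$ can be replaced by a sum. Our results also concern actions that involve one resource, and do not cover assortments.

## Appendix A. Proofs for Section 4

### A.1. Proof of Lemma 1

The plan simulates the policy. It inspects each resource just before its first offer and generates the sales with private randomness. Let $N_i$ be the simulated sales of $i$, and let $Q_i$ be the sum of the sale probabilities of its offers.

Use these offers as the allocation, scaling down resource $i$ if $Q_i>b_i$. Its load is $\min\{b_i,Q_i\}\ge N_i-|N_i-Q_i|$.

The difference $N_i-Q_i$ is a sum of martingale differences, with variance at most $\mathbb E[Q_i]=\mathbb E[N_i]$. It vanishes when $i\notin S$. Two applications of Cauchy–Schwarz give
$$\sum_ir_i\mathbb E|N_i-Q_i|\le\sum_ir_i\sqrt{\Pr(i\in S)\,\mathbb E[N_i]}\le\sqrt{sR}.\qquad\square$$

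### A.2. Confidence Bounds and Accounting

Given the types, draw $T$ independent outcomes for each arm in advance. Its $m$th offer reveals its $m$th outcome. Given the types, these outcomes are independent of the activation times and of any plan.

Let $\mathcal E_i$ be the event that, for every arm of $i$ and every $m\in[T]$, the sum $z$ of the first $m$ outcomes satisfies
$$|z-mq|\le\sqrt{2mLq}+L,$$
where $q$ is the arm's probability. Bernstein's inequality and a union bound give
$$\Pr(\mathcal E_i^c\mid\theta)\le2KTe^{-L}=K/T.\tag{4}$$
On $\mathcal E_i$, we have $U_{ik}\ge q_{ik}$ at all times.

For an upper bound on $\mathcal E_i$, take $m\ge1$ and put $x=\sqrt{m\,u(m,z)}$, $d=\sqrt{mq}$ and $\lambda=\sqrt{2L}$. The definitions give $x^2-d^2\le\lambda(x+d)+\lambda^2$, which forces $x\le d+2\lambda$. Hence, for every $\delta\in(0,1]$,
$$U-q\le4\sqrt{\frac{2Lq}m}+\frac{8L}m\le\delta q+\frac{16L}{\delta m}.$$
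At the first offer of an arm, $U-q\le1$. Summing over the offers of $i$ up to any round, we get on $\mathcal E_i$
$$\sum(U-q)\le\delta\sum q+\frac{c-2K}\delta.\tag{5}$$

Let $\sigma_i(t)$ be the sum of the winning scores of $i$ through round $t$, and let $D_i(t)$ be its discount after that round. We omit the argument when $t=T$.

**Lemma 4.** *Fix the types, the activation times, a round $t$, and $\delta\in(0,1]$. If $i$ is active by round $t$, then*
$$\mathbb E[\sigma_i(t)+r_ib_iD_i(t)]\le(1+\delta)\mathbb E[R_i(t)]+c/\delta.$$

*Proof.* Split each winning score of $i$ as
$$r_i(\alpha-D)q+r_i(\alpha-D)(U-q),$$
where $D$ is the discount at the time of the offer.

Replacing $q$ in the first term by the indicator of a sale preserves its expectation. With $N$ sales through round $t$, the resulting sum is
$$r_i\sum_{j=0}^{N-1}\left(1-e^{j/b_i-1}\right)\le r_i\bigl(N-b_iD_i(t)+1\bigr).$$
This uses $\sum_{j=1}^Ne^{j/b_i-1}\ge\int_0^Ne^{x/b_i-1}dx=b_iD_i(t)$.

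The second terms are bounded by (5) on $\mathcal E_i$, and total at most $T$ otherwise. By (4), their expected sum is at most $\delta\mathbb E[R_i(t)]+(c-2K)/\delta+K$. Adding the two bounds and using $K+1\le2K/\delta$ proves the lemma. $\square$

### A.3. Proof of Lemma 2

Discounts only increase. So on $\mathcal E_i$, whenever $i$ is active and $k\in X_{ti}$,
$$\beta_t\ge r_i(\alpha-D_i)q_{ik}.$$
When $i$ is inactive, use instead $\beta_t\ge\alpha r_iq_{ik}-(\alpha r_iq_{ik}-\beta_t)_+$.

Multiply these inequalities by $y_{tik}$ and sum. Since $r_i\ell_i\le T$, the failure of $\mathcal E_i$ costs at most $K$ in expectation for each $i\in A$. Therefore
$$\sum_{i\in A}\mathbb E[\sigma_i]=\sum_t\mathbb E[\beta_t]\ge\alpha\operatorname{val}(y)-\mathbb E[\operatorname{Miss}(y)]-\sum_{i\in A}\bigl(r_i\ell_i\mathbb E[D_i]+K\bigr).$$
Apply Lemma 4 to each $i\in A$ with its own parameter $\delta_i$. This gives
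$$\mathbb E[\mathsf{ALG}]\ge\alpha\operatorname{val}(y)-\mathbb E[\operatorname{Miss}(y)]+\sum_{i\in A}\left[r_i(b_i-\ell_i)\mathbb E[D_i]-\delta_i\mathbb E[R_i]-\frac c{\delta_i}-K\right].$$

Since $e^x-1\ge x$, we have $r_ib_iD_i\ge R_i/e$. There are two cases.

- If $\ell_i\le b_i/2$, take $\delta_i=1/(2e)$. The bracket is at least $-2ec-K\ge-6c$. If $\ell_i=0$, it is at least $\mathbb E[R_i]/(2e)-6c$.
- If $\ell_i>b_i/2$, take $\delta_i=\epsilon$. Since $R_i\le r_ib_i\le2r_i\ell_i$, the bracket is at least $-2\epsilon r_i\ell_i-c/\epsilon-K$.

Summing over $i\in A$ proves the lemma. $\square$

### A.4. Proof of Lemma 3

Eligibility ensures $Z_i\le b_i/2$. Resource $i$ bids only while $r_i\mathbb E[Z_{ti}]<C\ln n$, and each round adds at most 1 to this quantity. This proves part 1.

Let $\mu_t(u)=\sum_ia_{ti}\Pr(i\text{ bids},\ v_{ti}>u)$. Every bidder has positive value. Raising the tie-breaking index by one adds at most 1 to $\mu_t(0)$. Hence $\mu_t(0)\le\Lambda+1$, and $\mu_t(0)\ge\Lambda$ when $\tau_t>0$.

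The pairs $(\theta_i,\xi_i)$ are independent, so
$$\Pr(W_t>u)\ge1-e^{-\mu_t(u)}\ge\frac{\mu_t(u)}{1+\mu_t(u)}\ge\frac{\mu_t(u)}{\Lambda+2}.\tag{6}$$
The first inequality at $u=0$ proves part 2.

Put $g_{ti}=\mathbb E[v_{ti}\mathbf 1(i\text{ bids})]\le1$. Integrating (6) over $u$ gives $\sum_ia_{ti}g_{ti}\le(\Lambda+2)\mathbb E[W_t]$. Also,
$$a_{t+1,i}-a_{ti}\le a_{ti}(e^{g_{ti}/C}-1)\le2a_{ti}g_{ti}/C.$$
Since $\sum_ia_{1i}=1$ and $\mathbb E|A|=\sum_ia_{Ti}$, summation proves part 3. $\square$

### A.5. Proof of Theorem 1

Lemma 3 and the choice of $C$ give
$$6c\,\mathbb E|A|\le6c+\epsilon W.\tag{7}$$
Write $Y=\mathbb E[\mathsf{ALG}]+6c$. We apply Lemma 2 twice, each time conditioning on the types, the variables $\xi$, and the plan's randomness.

**Step 1: bounding $W$.** Assign each customer to the most valuable active bidder, using its best usable arm. The loads are at most $Z_i\le b_i/2$. So this is an allocation with $A^+=\emptyset$ and no missed value. Lemma 2 and (7) give
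$$Y\ge(\alpha-3\epsilon)W\ge W/2.\tag{8}$$

**Step 2: moving the plan onto active resources.** Let $(S,y)$ be the output of the plan. Treat each positive mass $y_{tik}$ as follows.

- *Keep* it if $a_{ti}=1$. In this case $i$ is active.
- *Move* it if $i$ is eligible and does not bid. It goes to the best usable arm of the most valuable active bidder, and is lost if there is none.
- *Drop* it otherwise. In this case $i$ bids or $Z_{ti}+1>b_i/2$.

The dropped load of $i$ is at most $2Z_i+2$. Indeed, if $Z_{ti}+1>b_i/2$ ever holds, then the whole load of $i$ is at most $b_i\le2Z_i+2$. Otherwise only bidding rounds are dropped, and they carry load at most $Z_i$.

Moved mass originally had value at most $\tau_t$ per unit, and every bidder has value at least $\tau_t$. Value is therefore lost only if there is no active bidder. Lemma 3 gives $\mathbb E[W_t]\ge(1-e^{-\Lambda})\tau_t$, so the expected loss in round $t$ is at most
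$$e^{-\Lambda}\tau_t\le\frac{\mathbb E[W_t]}{e^\Lambda-1}=\epsilon\,\mathbb E[W_t].$$

Each resource $j$ receives load at most $Z_j\le b_j/2$. If $j\notin S$, this is its entire load. If $j\in S$ and its total load exceeds $b_j$, scale it down to $b_j$. This loses at most $r_jZ_j$.

The resulting allocation $y'$ uses resources only while they are active, and it has $A^+\subseteq S$. Because $Z_i$ depends only on $\theta_i$, property (2) and Lemma 3 give
$$\mathbb E\sum_{i\in S}r_i(3Z_i+2)\le(3C\ln n+5)\,s(\pi).$$
Hence
$$\mathbb E[\operatorname{val}(y')]\ge V(\pi)-\epsilon W-(3C\ln n+5)\,s(\pi).$$

**Step 3: combining the bounds.** Lemma 2 for $y'$, with (7) and then (8), gives
$$Y\ge(\alpha-2\epsilon)V(\pi)-2\epsilon W-\phi s(\pi)\ge(\alpha-2\epsilon)V(\pi)-4\epsilon Y-\phi s(\pi).$$
The theorem follows because $(\alpha-2\epsilon)/(1+4\epsilon)\ge\alpha-5\epsilon$. $\square$

## Appendix B. Proofs of the Upper Bounds in Section 5

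### B.1. Proof of Theorem 2

Consider a second run in which resource $i$ is never activated. Keep the types, the pre-drawn outcomes and all other activation times unchanged. Let $\beta_t^{-i}$ be its winning scores.

**Lemma 5.** *In Application 1, $\beta_t\ge\beta_t^{-i}$ for all $t$. Moreover, for every round $f$,*
$$\sum_{t\le f}(\beta_t-\beta_t^{-i})\le\sigma_i(f).$$

*Proof.* All arms of a resource are usable together. Its sequence of chosen arms and outcomes therefore does not depend on when it is offered. In both runs, the highest score of resource $j$ after $m$ offers is the same number $I_j(m)\ge0$, and $I_j$ is nonincreasing.

We claim that each $j\ne i$ has, at all times, received at least as many offers in the run without $i$. By induction, it suffices to consider a round in which the two counts of $j$ are equal and $j$ wins in the original run. In the run without $i$, resource $j$ has the same score and no rival has a higher score than it had originally. So $j$ wins there too.

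The claim implies $\beta_t\ge\beta_t^{-i}$. It also implies that the winning scores of each $j\ne i$ have at least as large a sum in the run without $i$. Thus $\sum_{t\le f}\beta_t-\sigma_i(f)\le\sum_{t\le f}\beta_t^{-i}$. $\square$

The theorem is trivial for empty $S$. Otherwise let $y$ be an optimal allocation on $S$, chosen as a function of the types. We may assume it uses only best arms, since mass can be shifted to a best arm and reduced so as to preserve the load. Write $y_{ti}$ for its mass on resource $i$.

**Paying for activations.** By (3),
$$6c\,\mathbb E|A|\le6c|S|+6c+\frac6{33}\sum_{i\notin S}\mathbb E[R_i].$$
Since $6/33<1/(2e)$, the last sum is covered by the surplus in Lemma 2. Hence
$$\mathbb E[\mathsf{ALG}]\ge(\alpha-2\epsilon)\mathsf{OPT}(S)-\mathbb E[\operatorname{Miss}(y)]-(12+1/\epsilon)c|S|.\tag{9}$$

**Bounding the missed value.** Before $i$ is activated, $a_{ti}<1$ and $\beta_t=\beta_t^{-i}$. So $\operatorname{Miss}(y)\le\sum_{i\in S}M_i$, where
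$$M_i=\sum_{t:\,a_{ti}<1}y_{ti}(\alpha r_iq_i-\beta_t^{-i})_+.$$

Fix $i\in S$. For $0\le m<\lceil\log_2n\rceil$, let phase $m$ consist of the rounds with
$$2^m/n\le a_{ti}<\min\{1,2^{m+1}/n\}.$$
The phases are deterministic. Let $M_{im}$ be the part of $M_i$ from a nonempty phase $m$, and let $f$ be the last round of that phase.

On the event $F=\{\xi_i\le2^m/n\}$, resource $i$ is active throughout the phase. On $F\cap\mathcal E_i$, every round of the phase with $y_{ti}>0$ has $\beta_t\ge r_iq_i(\alpha-D_i(f))$. Together with $\beta_t\ge\beta_t^{-i}$, this gives
$$(\alpha r_iq_i-\beta_t^{-i})_+\le r_iq_iD_i(f)+(\beta_t-\beta_t^{-i}).$$
Multiply by $y_{ti}\le1$ and sum over the phase. Using $\sum_tq_iy_{ti}\le b_i$ and Lemma 5, we obtain
$$\mathbf 1(F)\,\mathbf 1(\mathcal E_i)\,M_{im}\le r_ib_iD_i(f)+\sigma_i(f).\tag{10}$$

Since $a_{fi}<1$, rule (3) gives
$$\mathbb E[R_i(f)]\le\mathbb E[R_i(f-1)]+a_{fi}\le(33c+1)a_{fi}.$$
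The right side of (10) vanishes unless $i$ is active by round $f$. By Lemma 4 with $\delta=1$, its expectation is at most
$$2\mathbb E[R_i(f)]+c\,a_{fi}\le68c\,a_{fi}\le136c\Pr(F).$$

Neither $M_{im}$ nor $\mathcal E_i$ depends on $\xi_i$. Dividing by $\Pr(F)$ therefore gives $\mathbb E[\mathbf 1(\mathcal E_i)M_{im}]\le136c$. Since $M_i\le T$, inequality (4) now yields
$$\mathbb E[M_i]\le136c\lceil\log_2n\rceil+K.$$
Substituting into (9) and using $K\le c$ proves the first bound.

If $2\,\mathsf{OPT}(S)\ge c|S|$, the second bound follows with $\epsilon=\sqrt{c|S|/(2\,\mathsf{OPT}(S))}$. Otherwise its right side is negative. $\square$

### B.2. Proof of Theorem 3

Set $\epsilon=\sqrt{sK\ln(2n)/T}$. If $\epsilon>1/25$, the claim follows from $V(\pi)\le T$. Otherwise put
$$J=\lceil\log_2T\rceil,\quad\Lambda=\ln(J/\epsilon),\quad C=12cJ(\Lambda+2)/\epsilon,\quad G=C\ln n+1.$$

**Quantile bands.** Let $\nu$ be the common law of the $q_i$. With new independent uniform variables $\zeta_i$, define
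$$\rho_i=\nu((q_i,1])+\zeta_i\,\nu(\{q_i\}).$$
The $\rho_i$ are independent and uniform on $[0,1]$, and $\rho_j<\rho_i$ implies $q_j\ge q_i$. By (2), the event $\{i\in S\}$ is independent of $\rho_i$. For $h\ge0$, say that $i$ lies in *band $h$* if $\rho_i\in(2^{-h-1},2^{-h}]$.

**The rule.** Run $J$ copies of the bidding rule, each with its own variables $\xi$. Copy $h\in[J]$ treats $\rho_i$ as the type and uses
$$p_{ti}=\mathbf 1(X_{ti}\ne\emptyset\text{ and }i\text{ lies in band }h).$$
Its computations do not involve $\nu$. A resource is active once any copy activates it.

The proof of Lemma 3 applies unchanged to each copy. Since $W\le T$,
$$6c\,\mathbb E|A|\le6cJ+\epsilon T.$$
In copy $h$, the final trial load of $i$ is a deterministic number $z_i^h$ if $i$ lies in band $h$, and is zero otherwise. Lemma 3 gives $z_i^h\le b_i/2$ and $2^{-h-1}r_iz_i^h\le G$.

**Moving the plan.** First drop all mass on resources with $\rho_i\le2^{-J}$. The expected loss is at most $T2^{-J}s\le s$.

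Now let $i\in S$ lie in band $h-1$, where $h\in[J]$. Keep, move or drop its mass as in Appendix A.5, according to the status it would have in copy $h$ if it lay in band $h$. Moved mass goes to the best arm of a bidder that copy $h$ has activated.

If mass is moved, the threshold of copy $h$ is at least $r_i>0$. Any recipient $j$ lies in band $h$, so $q_j\ge q_i$. It also has $r_j\ge r_i$. Value is thus lost only when there is no recipient, and the total expected loss of this kind is at most $JTe^{-\Lambda}=\epsilon T$.

True sale probabilities are at most 1. So, as in Appendix A.5, the dropped load of $i$ is at most $2z_i^h+2$. Conditional on $i\in S$, its expected value is at most
$$\sum_{h=1}^J2^{-h}r_i(2z_i^h+2)\le4JG+2.$$

A resource $j$ in band $h$ receives mass only through copy $h$, with load at most $z_j^h\le b_j/2$. Scaling down overloaded members of $S$ therefore loses at most $JGs$ in expectation. The resulting allocation has no missed value and satisfies $A^+\subseteq S$.

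Lemma 2 and $V(\pi)\le T$ now give
$$\mathbb E[\mathsf{ALG}]\ge\alpha V(\pi)-4\epsilon T-\left(5JG+3+\frac c\epsilon\right)s-6cJ.$$
Both $J$ and $\Lambda$ are $O(\log T)$. The loss is therefore $\tilde O(\epsilon T+sK\log(2n)/\epsilon)$, which is the stated bound. $\square$

## Appendix C. Proof of Theorem 4

In both constructions $r_i=1$, and each resource independently has one uniformly random *good arm*. The context sequence is random and independent of the types. An upper bound on the average revenue then holds for some fixed sequence. Both sequences have length at most $T$.

### C.1. The Term $K\log n$

The good arm sells with probability 1 and the other arms with probability 0. Set $b_i=T$, $d=\lfloor\log_2n\rfloor$ and $g=\lfloor K/16\rfloor$.

There are epochs $0,\dots,d$, each with $g$ customers. In epoch 0, a fixed set of $2^d$ resources is usable. In each later epoch, a uniformly random half of the previous set remains usable. The last survivor $i^*$ has $\mathsf{OPT}(\{i^*\})=(d+1)g$.

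For any fixed context sequence, resource and deadline,
$$\Pr(\text{its good arm is found by the deadline})\le\frac2K\,\mathbb E[\text{its offers by the deadline}].\tag{11}$$
To see this, fix the other types and the algorithm's randomness. Suppose the algorithm would try $w$ distinct arms of the resource by the deadline if all of them failed. It finds the good arm with probability $w/K$. Its expected number of offers is at least $\sum_{u=1}^w(K-u+1)/K\ge w/2$.

An offer in epoch $j'\le j$ goes to a resource that is still usable in epoch $j$ with probability $2^{j'-j}$. The resources usable in epoch $j$ therefore receive at most $2g$ offers in expectation by the end of that epoch.

By (11), the probability that any of their good arms has been found by then is at most $4g/K\le1/4$. The expected revenue of each epoch is thus at most $g/4$. The assumed guarantee for $S=\{i^*\}$ gives
$$\phi\ge\left(\alpha-\epsilon-\frac14\right)(d+1)g\ge\frac13\cdot\log_2n\cdot\frac K{32}.$$

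### C.2. The Term $K/\epsilon$

Set
$$\Delta=15\epsilon,\qquad m=\lceil2/\epsilon\rceil,\qquad b=\left\lfloor\frac K{2048\Delta^2}\right\rfloor.$$
The assumptions give $\Delta\le1/8$ and $b\ge1$. Every inventory is $b$. The good arm sells with probability $1/2$ and the others with probability $(1-\Delta)/2$.

Rank the resources of $[m]$ uniformly at random. There are $m$ groups of $2b$ customers, and group $g$ can use the resources of rank at least $g$. Assigning group $g$ to the good arm of rank $g$ shows that $\mathsf{OPT}([m])=mb$.

**Few sales come from good arms.** We use the change of measure of Auer et al. (2002). Fix the contexts, one resource, and the types of the others. Let $P_k$ be the law of the run when arm $k$ of this resource is good. Let $P_0$ be the law when all its arms have probability $(1-\Delta)/2$.

Let $Y_k\le b$ and $O_k$ count the sales and offers of arm $k$. Then
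$$\sum_k\mathbb E_0[Y_k]\le b,\qquad\sum_k\mathbb E_0[O_k]\le\frac{2b}{1-\Delta}\le4b.$$
The chain rule gives $\mathrm{KL}(P_0\|P_k)\le\Delta^2\,\mathbb E_0[O_k]$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\mathbb E_k[Y_k]\le\frac bK+b\Delta\sqrt{\frac{2b}K}\le\frac b{16}.\tag{12}$$

**Low ranks receive few offers.** Given the history through group $g$, the ranks of the $m-g+1$ usable resources are uniformly distributed. So the resource of rank $j$ receives at most $2bh_j$ offers in expectation, where
$$h_j=\sum_{g=1}^j\frac1{m-g+1}.$$
Its expected sales equal $(1-\Delta)/2$ times its expected offers, plus $\Delta$ times the expected sales of its good arm. By (12), they are at most
$$(1-\Delta)bh_j+\Delta b/16.\tag{13}$$

Let $j^*=\lfloor\alpha m\rfloor$. For $j\le j^*$ we have $h_j\le\ln(m/(m-j))\le1$, so
$$\sum_{j\le j^*}h_j\le m\int_0^\alpha\ln\frac1{1-x}\,dx+1=m\left(1-\frac2e\right)+1.$$
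Use (13) for these ranks. Use the inventory bound $b$ for the other ranks, of which there are at most $m/e+1$. This gives
$$\mathbb E[\mathsf{ALG}]\le mb\left[\alpha-\Delta\left(1-\frac2e-\frac1{16}\right)+\frac2m\right]\le mb(\alpha-2\epsilon),$$
because $1-2/e-1/16>1/5$.

The assumed guarantee for $S=[m]$ therefore requires
$$\phi\ge\epsilon b\ge\frac{\epsilon K}{4096\Delta^2}\ge\frac K{10^6\,\epsilon}.\qquad\square$$
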